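# The Onsager–Fuoss limiting law for charged hard spheres of arbitrary valences, under Brownian and Metropolized dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many species of charged hard spheres in dimension three, with arbitrary valences, diameters and diffusion constants, started from the grand-canonical measure of a periodic box. We send the volume to infinity, and then the concentration to zero at fixed composition. We prove that the conductivity, the self-diffusion coefficients and the whole Onsager matrix of the Brownian dynamics obey the square-root law of Onsager and Fuoss. The same law, with the same slope, holds for the Smart MC algorithm with one-ion moves, at every fixed time step. For the continuous dynamics with a regularized, uniformly elliptic Oseen mobility, we also obtain the electrophoretic term of the conductivity. No charge symmetry is assumed.

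---

Transport coefficients of ionic solutions are often computed by Brownian dynamics, stabilized by a Metropolis test [11]. The resulting algorithm is known as Smart MC [19]. Fathi, Homman and Stoltz [7] showed that its bias on the self-diffusion is of order $\Delta t$, and Fathi and Stoltz [8] constructed variants of higher order. These estimates concern smooth potentials and small time steps, and their constants depend on the system. An electrolyte, however, has singular and long-range interactions, and is studied in a large volume. Moreover, at low concentration $c$, the effect to be measured is itself small, of relative order $\sqrt c$. One therefore needs to know the size of this effect, and whether the algorithm reproduces it.

This work answers both questions for the primitive model of electrolytes. The coefficient of $\sqrt c$ was predicted by Onsager [15] for binary salts, following Debye and Hückel, and by Onsager and Fuoss [16] for mixtures. Earlier work falls into three groups.

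(i) The physical derivations, including recent ones [4, 5], close a hierarchy or linearize the fluctuations without controlling the error.

(ii) At equilibrium, Debye screening and the Debye–Hückel limit are theorems [2, 10, 13]; see the review [3]. The proofs use the sine-Gordon transformation. It gives a positive measure for charge-symmetric systems [9], but a complex one for a salt such as $\mathrm{CaCl}_2$.

(iii) On the dynamical side, the self-diffusion of hard-core particles is known to be positive [17], and corrections to mean-field theory have been derived on intermediate time scales for smooth interactions [6].

We know of no proof of the limiting law that covers unequal valences and hard cores, nor of one for a Metropolized scheme. Our proof has two main ingredients: a bound on the electrostatic potential that needs neither symmetry nor a cluster expansion, and an explicit, almost divergence-free current in configuration space. No mixing estimate is used.

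The paper is organized as follows. Section 1 presents the model and Section 2 the results. Section 3 specializes them to two classical cases, and Section 4 lists open questions. The proofs are in Section 5.

## 1. The model and its transport coefficients

### 1.1. Charged hard spheres

We choose units in which $k_{\rm B}T$ and the Bjerrum length equal 1. Each species $s$ in a finite set has a valence $z_s\neq0$, a diameter $\sigma_s>0$ and a diffusion constant $D_s>0$. We set $\bar z=\max|z_s|$ and $\bar\sigma=\max\sigma_s$.

A configuration $\omega$ is a finite set of ions $\xi_i=(q_i,s_i)$ with $q_i\in(\mathbb R/L\mathbb Z)^3$. We write $z_i$ for $z_{s_i}$, and similarly for other parameters. The configuration is *admissible* if $|q_i-q_j|\geq(\sigma_i+\sigma_j)/2$ for $i\ne j$. Its energy is
$$
V=\sum_{i<j}z_iz_j\,v_L(q_i-q_j),\qquad v_L(x)=\frac{4\pi}{L^3}\sum_{k\in(2\pi/L)\mathbb Z^3\setminus\{0\}}\frac{e^{ik\cdot x}}{|k|^2}+\frac1L .
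$$
The forces are the usual Ewald forces. The constant $1/L$ only penalizes the total charge.

Fix a composition $\zeta_s>0$ such that
$$
\sum_s\zeta_sz_s=0,\qquad 4\pi\sum_s\zeta_sz_s^2=1. \tag{1}
$$
The Gibbs measure $\mu$ has a density proportional to $\mathbf 1_{\rm admissible}\,e^{-V}$ with respect to the Poisson process of intensity $m(d\xi)=\varepsilon^2\zeta_s\,dx$, where $\xi=(x,s)$. Let $c_s$ be the mean concentration of species $s$, and $\kappa=(4\pi\sum_sc_sz_s^2)^{1/2}$ the inverse Debye length.

Throughout, estimates hold for $\varepsilon$ small enough and then $L$ large enough. A quantity is $o(1)$ if its absolute value vanishes under $\lim_{\varepsilon\to0}\limsup_{L\to\infty}$. Lemma 2 below gives $c_s=\varepsilon^2\zeta_s(1+o(1))$, so that $\kappa=\varepsilon(1+o(1))$.

Let $\gamma$ be a smooth radial probability density with $\hat\gamma\geq0$, supported in the ball of radius $\min\sigma_s/2$. Outside this ball, $\gamma*v_L-v_L$ is a constant of order $L^{-3}$. Subtracting this constant from $\gamma*v_L$ gives a smooth function $v$, equal to $v_L$ at admissible distances, such that
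$$
-\Delta v=4\pi(\gamma-L^{-3}),\qquad |v(x)|\leq C/(1+|x|).
$$
The potential and the insertion weight are
$$
U(x)=U(x;\omega)=\sum_jz_j\,v(x-q_j),\qquad \lambda(\xi)=\mathbf 1_{\omega+\xi\ \rm admissible}\ e^{-z_sU(x)} .
$$
We write $U_j=U(q_j;\omega-\xi_j)$. The definition of $\mu$ gives the Georgii–Nguyen–Zessin identity [14]
$$
\mathbb E\sum_jH(\xi_j,\omega-\xi_j)=\int\mathbb E\big[\lambda(\xi)H(\xi,\omega)\big]\,m(d\xi). \tag{2}
$$

### 1.2. Brownian dynamics and Smart MC

The Brownian dynamics, which we label by $\Delta t=0$, is
$$
dq_i=-D_i\nabla_iV\,dt+\sqrt{2D_i}\,dW_i
$$
with reflection at contact. More precisely, it is the $\mu$-reversible diffusion with Dirichlet form $\mathbb E\sum_iD_i|\nabla_i\psi|^2$.

For $\Delta t>0$, a Smart MC move picks one of the $N$ ions uniformly. It proposes for this ion the Euler displacement $-\tau_i\nabla_iV+\sqrt{2\tau_i}\,G$, where $\tau_i=D_i\Delta t$ and $G$ is a standard Gaussian vector. The proposal is accepted by the Metropolis–Hastings rule, computed with the unwrapped displacement as in [7]. Overlaps are rejected, and each move advances time by $\Delta t/N$. In [7] all particles move together. We move one at a time because $L\to\infty$ at fixed $\Delta t$.

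Let $q'$ be obtained from $q$ by displacing ion $i$ by $\delta=\sqrt{2\tau_i}\,G$. Relative to the centered Gaussian law of $\delta$, the accepted moves have density
$$
R_i=\mathbf 1_{\rm adm}\min\Big\{e^{-\frac12\delta\cdot\nabla_iV(q)-\frac{\tau_i}4|\nabla_iV(q)|^2},\ e^{V(q)-V(q')+\frac12\delta\cdot\nabla_iV(q')-\frac{\tau_i}4|\nabla_iV(q')|^2}\Big\}, \tag{3}
$$
where $\mathbf 1_{\rm adm}$ requires both $q$ and $q'$ to be admissible. We set $\partial_i\psi=(\psi(q')-\psi(q))/\sqrt{2\tau_i}$. For $\Delta t=0$, we set $R_i=1$ and $\partial_i\psi=G\cdot\nabla_i\psi$.

### 1.3. Transport coefficients

Let $\mathbf n$ be the first coordinate vector and $Q_{i,t}\in\mathbb R^3$ the unwrapped positions. For $f=(f_s)$, the Einstein formula defines
$$
\mathscr L_{\Delta t}(f)=\frac1{L^3}\lim_{t\to\infty}\frac1{2t}\,\mathbb E\Big(\sum_if_i\,(Q_{i,t}-Q_{i,0})\cdot\mathbf n\Big)^2,
$$
with initial law $\mu$. The matrix of this quadratic form is the Onsager matrix, and $\mathscr L_{\Delta t}(z)$ is the conductivity.

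For families $Z=(Z_i(\omega,G))$, set $\|Z\|^2=L^{-3}\,\mathbb E\sum_iD_iR_iZ_i^2$. Let $\mathsf P$ be the orthogonal projection onto the closure of the gradients $\partial\psi$, and let $\mathcal F_i=f_i\,G\cdot\mathbf n$. Then
$$
\mathscr L_{\Delta t}(f)=\inf_\psi\|\mathcal F+\partial\psi\|^2=\|\mathcal F\|^2-\|\mathsf P\mathcal F\|^2. \tag{4}
$$
This is the standard variational formula for reversible processes [21]. Indeed, a time-antisymmetric additive functional with increments $Z$ has second moment at most $2tL^3\|Z\|^2$. If $Z$ is orthogonal to gradients, the functional is a martingale and equality holds. If $Z$ is a gradient, it telescopes. Ergodicity is not needed.

## 2. Limiting laws at low concentration

Everything rests on the following equilibrium estimate.

**Lemma 1.** *For every $t>0$ there is $C_t$ such that, for $\varepsilon$ small enough and then $L$ large enough,*
$$
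\mathbb E\,e^{t|U(x)|}+\mathbb E\,e^{t|\nabla U(x)|^2}\leq C_t. \tag{5}
$$
*Moreover, the number $N(\mathcal A)$ of ions in any union $\mathcal A$ of $n$ cubes of side at most $20\bar\sigma$ satisfies*
$$
\mathbb E\,e^{tN(\mathcal A)}\leq e^n. \tag{6}
$$

### 2.1. The relaxation effect

By (1), the vector $u_s=\sqrt{4\pi\zeta_s}\,z_s$ has unit length. Define
$$
d_s=\sum_r\frac{u_r^2D_r}{D_s+D_r},\qquad \Omega_{sr}=d_s\,\delta_{sr}+\frac{u_su_r\sqrt{D_sD_r}}{D_s+D_r}. \tag{7}
$$
We will see that $0<\Omega\leq\mathrm{Id}$.

**Theorem 1.** *Fix the species, a composition satisfying (1), and any $\Delta t\geq0$. For every $f$,*
$$
\mathscr L_{\Delta t}(f)=\sum_sc_sD_sf_s^2-\frac\kappa3\,a^T\big(\mathrm{Id}-\Omega^{1/2}\big)a+o(\kappa^3),\qquad a_s=\sqrt{c_sD_s}\,z_sf_s. \tag{8}
$$

The first term is the Nernst–Einstein value, of order $\kappa^2$. The second is the relaxation term of Onsager and Fuoss, of order $\kappa^3$. It depends neither on the diameters nor on $\Delta t$. As a corollary,
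$$
\mathscr L_{\Delta t}(f)-\mathscr L_0(f)=o(\kappa^3)
$$
for every fixed time step, however large.

### 2.2. The electrophoretic effect

We now add hydrodynamic interactions through a solvent of viscosity $\eta$. Let $P^\perp(k)=\mathrm{Id}-k\otimes k/|k|^2$, with $P^\perp(0)=0$. Let $\gamma'$ be a smooth, radial, compactly supported probability density with $\hat\gamma'\geq0$. The regularized Oseen tensor $O$ is the periodic kernel of zero mean with Fourier transform $\hat\gamma'P^\perp/(\eta|k|^2)$.

Set $M_{ii}=D_i\,\mathrm{Id}$ and $M_{ij}=O(q_i-q_j)$ for $i\neq j$. Assume that
$$
\min_sD_s>\frac2{3\eta}\int\frac{\hat\gamma'(k)}{|k|^2}\,\frac{dk}{(2\pi)^3}. \tag{9}
$$
For large $L$, this ensures $M\geq\mathbf O+c\,\mathrm{Id}$ for some $c>0$, where $\mathbf O=(O(q_i-q_j))_{ij}\geq0$. Let $\mathscr S$ be the conductivity of the reflected diffusion with Dirichlet form $\mathbb E[\nabla\psi\cdot M\nabla\psi]$.

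**Theorem 2.** *Under (1) and (9), with $a_s=\sqrt{c_sD_s}\,z_s^2$,*
$$
\mathscr S=\sum_sc_sD_sz_s^2-\frac\kappa3\,a^T\big(\mathrm{Id}-\Omega^{1/2}\big)a-\frac{\kappa}{6\pi\eta}\sum_sc_sz_s^2+o(\kappa^3).
$$

## 3. Illustration on two classical cases

### 3.1. A binary salt

For two species, $\mathrm{Id}-\Omega$ has rank one. The eigenvalues of $\Omega$ are $1$ and
$$
q^*=\frac{|z_1|D_1+|z_2|D_2}{(|z_1|+|z_2|)(D_1+D_2)} .
$$
Hence $\mathrm{Id}-\Omega^{1/2}=(\mathrm{Id}-\Omega)/(1+\sqrt{q^*})$, and (8) becomes Onsager's formula
$$
\frac{\mathscr L_{\Delta t}(z)}{\sum_sc_sD_sz_s^2}=1-\frac{|z_1z_2|}3\,\frac{q^*}{1+\sqrt{q^*}}\,\kappa+o(\kappa).
$$
The slope is $(2-\sqrt2)/6\approx0.098$ for a 1:1 salt. It is about $0.172$ for a 2:1 salt with $D_2/D_1=2.57$, values close to those of $\mathrm{CaCl}_2$.

### 3.2. Self-diffusion

Split species $s$ into two identical species of weight $\zeta_s/2$. Take $f=\pm1$ on them and $f=0$ on the others. The signs are independent, centered and do not affect the motion. Therefore $\mathscr L_{\Delta t}(f)=c_s\mathcal D_{s,\Delta t}$, where $\mathcal D_{s,\Delta t}$ is the self-diffusion coefficient of species $s$. Since $\Omega a=d_sa$ in this case,
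$$
\mathcal D_{s,\Delta t}=D_s\Big(1-\frac{z_s^2}3\big(1-\sqrt{d_s}\big)\kappa\Big)+o(\kappa).
$$

## 4. Possible extensions

We have not quantified the remainders. The expected next term has relative order $c\log c$, and its coefficient has been debated [5]. Our coefficients are grand-canonical averages, and we do not treat prescribed particle numbers. The mobility of Section 2.2 ignores lubrication. Finally, it would be useful in practice to know how fast $\Delta t$ may grow as $c\to0$ without changing the slope.

## 5. Proofs

Constants $c,C>0$ may depend on the species, on $\zeta$, $f$ and $\Delta t$, and on fixed exponents and cutoffs. They never depend on $\varepsilon$ or $L$. We use the translation invariance of $\mu$ without comment.

### 5.1. Proof of Lemma 1

The idea is a probabilistic form of the maximum principle for the Poisson–Boltzmann equation. A region of high potential must carry positive charge, whereas (2) fills it with anions.

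We may assume $t\geq2\bar z$. Let $w>0$ be smooth, with $\Delta w\leq\varepsilon^2w$ and $w(x)\leq Cw(x')$ for $|x-x'|\leq1$. Let $F(\omega)>0$ change by a factor between $e^{-t}$ and $e^t$ when an ion is added. We claim that
$$
\mathbb E\Big[F\int we^{t|U|}\Big]\leq C\,\mathbb E[F]\int w. \tag{10}
$$
It suffices to treat $e^{tU}$, since reversing all charges gives another system of the same class. Write $\langle Z\rangle=\mathbb E[FZ]/(\mathbb E[F]\int w)$ and $\mathcal I=\langle\int we^{tU}\rangle<\infty$.

**Step 1: the total charge.** Let $\bar\rho=L^{-3}\sum_jz_j$. Since $\hat\gamma\geq0$, we have $V\geq L^5\bar\rho^2/4-CN$. The partition function is at least the weight of the empty configuration, so
$$
\mathbb P\big(|\bar\rho|>L^{-1/2}\big)\leq e^{CL^3-L^4/4}. \tag{11}
$$
The hard cores give $|\Delta U|\leq C$, and they bound both $e^{t|U|}$ and $\sup F/\inf F$ by $e^{CL^3}$. Therefore $\langle|\bar\rho|\int we^{tU}\rangle\leq\varepsilon^2(\mathcal I+1)$ for large $L$.

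**Step 2: a local dichotomy.** Set
$$
\Psi=\gamma*e^{tU},\qquad \Gamma(x)=\int_{B(x,4\bar\sigma)}e^{tU}|\nabla U|^2 .
$$
Given $A\geq1$, call $x$ *calm* if $\Gamma(x)\leq A\Psi(x)$. At a calm point,
$$
|U-t^{-1}\log\Psi(x)|\leq C_A\quad\text{on }B(x,2\bar\sigma). \tag{12}
$$
To see this, add a constant to $U$ so that $\Psi(x)=1$. The Poincaré inequality for $e^{tU/2}$ gives $\int_{B(x,4\bar\sigma)}e^{tU}\leq C_A$. Since $|\Delta U|\leq C$, the mean value inequality and Jensen's inequality give $U\leq C_A$ on $B(x,3\bar\sigma)$. Also $U\geq0$ somewhere in $B(x,\bar\sigma)$. Harnack's inequality for $C_A-U$, whose Laplacian is bounded, proves (12).

**Step 3: an energy inequality.** Multiplying the Poisson equation by $we^{tU}$ gives
$$
t\int we^{tU}|\nabla U|^2-\frac1t\int e^{tU}\Delta w=4\pi\sum_jz_j\,\gamma*(we^{tU})(q_j)-4\pi\bar\rho\int we^{tU}.
$$
The function $\gamma*(we^{tU})$ is comparable to $w\Psi$. Move the anions to the left-hand side. By the hard-core condition, the cations at non-calm points contribute at most $CA^{-1}\int we^{tU}|\nabla U|^2$. We fix $A$ large enough to absorb this term. For the other cations, $\Psi(q_j)\leq Ce^{tU(q_j)}$ by (12). Thus
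$$
\int we^{tU}|\nabla U|^2+\sum_j(w\Psi)(q_j)\leq C\sum_{z_j>0}(we^{tU})(q_j)+C(\varepsilon^2+|\bar\rho|)\int we^{tU}.
$$
Apply (2) to the sum on the right. Adding an ion changes $F$ and $e^{tU}$ by bounded factors, and $e^{(t-z_s)U}\leq1+e^{tU}$ when $z_s>0$. With Step 1, we obtain
$$
\Big\langle\int we^{tU}|\nabla U|^2+\sum_j(w\Psi)(q_j)\Big\rangle\leq C\varepsilon^2(\mathcal I+1). \tag{13}
$$

**Step 4: proof of (10).** We have $\mathcal I\leq C\langle\int w\Psi\rangle$. Given a level $U_0>0$, split the integral into four parts.

- Non-calm points contribute at most $\langle\int w\Gamma\rangle\leq C\varepsilon^2(\mathcal I+1)$, by (13).
- At a calm point $x$ within $\bar\sigma$ of an ion $q_j$, (12) gives $\Psi(x)\leq C\Psi(q_j)$. These points also contribute at most $C\varepsilon^2(\mathcal I+1)$.
- Calm points with $U(x)\leq U_0$ contribute at most $Ce^{tU_0}$.
- At the remaining points, an anion can be inserted with weight $\lambda\geq e^{cU_0}$. Applying (2) to the anions in (13), these points contribute at most $Ce^{-cU_0}(\mathcal I+1)$.

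Hence $\mathcal I\leq C(\varepsilon^2+e^{-cU_0})(\mathcal I+1)+Ce^{tU_0}$. Taking $U_0$ large and $\varepsilon$ small proves (10).

**Step 5: consequences.** The choice $w=F=1$ bounds $\mathbb Ee^{t|U|}$. Since $|\Delta U|\leq C$, the interior gradient estimate bounds $|\nabla U(x)|$ by $Cr$ plus $C/r$ times the average of $|U|$ on $B(x,r)$, for every $r>0$. Thus $|\nabla U(x)|\geq y$ forces the average of $|U|$ on $B(x,cy)$ to exceed $cy^2$. By Jensen's inequality, this has probability at most $C_te^{-cty^2}$, with $c$ independent of $t$. This proves (5).

For (6), let $w$ be the sum of the translates of $(\varepsilon^2-\Delta)^{-1}\gamma$ to the centers of the cubes. This weight satisfies our assumptions, with $w\geq c$ on $\mathcal A$ and $\int w=n\varepsilon^{-2}$. Take $F=e^{t'N(\mathcal A)}$ with $0\leq t'\leq t$. By (2), the Cauchy–Schwarz inequality and (10),
$$
\mathbb E[FN(\mathcal A)]\leq C\varepsilon^2\,\mathbb E\Big[F\int_{\mathcal A}e^{\bar z|U|}\Big]\leq C\varepsilon n\,\mathbb E[F].
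$$
Integrating this bound on $\frac d{dt'}\log\mathbb E[F]$ gives (6). ∎

### 5.2. Fluctuations at the Debye scale

From now on, we multiply lengths by $\varepsilon$ and times by $\varepsilon^2$, and keep the same notation. Then $m=\varepsilon^{-1}\zeta_s\,dx$ and $\tau_s=\varepsilon^2D_s\Delta t$, the diameters are of order $\varepsilon$, and
$$
-\Delta v=4\pi\varepsilon(\gamma_\varepsilon-L^{-3}),\qquad |v(x)|\leq\frac{C\varepsilon}{\varepsilon+|x|},
$$
where $\gamma_\varepsilon=\varepsilon^{-3}\gamma(\cdot/\varepsilon)$. Quantities per unit volume are divided by $\varepsilon^3$, so the remainder in (8) becomes $o(1)$.

We write $A\prec\varepsilon^a$ if $A\leq C_b\,\varepsilon^b$ for every $b<a$. A random variable is *tame* if each of its moments is bounded uniformly in $\varepsilon$ and $L$. For instance, $\lambda$ and $e^{t|U|}$ are tame. We use two rules.

**(T1)** If $T$ and $T'$ are tame and $\mathbb E|T|\prec\varepsilon^a$, then $\mathbb E|TT'|\prec\varepsilon^a$. This follows from Hölder's inequality.

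**(T2)** If $|g|\leq C$, $\int|g|\,dm\leq C$ and $H(\xi,\omega)$ is tame uniformly in $\xi$, then $\sum_jg(\xi_j)H(\xi_j,\omega-\xi_j)$ is tame. For $H=1$, expand the moments and use (2) repeatedly, together with (5). In general, use $(\sum|gH|)^p\leq(\sum|g|)^{p-1}\sum|g||H|^p$ and (2).

A *Debye kernel* is a function such that $|g(\xi)|\leq C\varepsilon(\varepsilon+|x|)^{-1}(1+|x|)^{-4}$. It satisfies
$$
\int|g|\,dm\leq C,\quad\int g^2dm\leq C\varepsilon,\quad\int g^4dm\leq C\varepsilon^2,\quad\sup_{x'}\int\frac{\varepsilon\,|g(\xi)|}{\varepsilon+|x-x'|}\,dm\leq C\varepsilon. \tag{14}
$$

A *symbol* is a smooth, real, even function $\alpha=(\alpha_s(k))$ with compact support in $\mathbb R^3\setminus\{0\}$. Let $g^\alpha_s$ be the periodic kernel with Fourier transform $\varepsilon\zeta_s^{-1/2}\alpha_s$, and define
$$
Y_\alpha(x)=\sum_jg^\alpha_{s_j}(x-q_j),\qquad \widetilde Y_\alpha(x)=\sum_je^{z_jU_j}g^\alpha_{s_j}(x-q_j).
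$$
The Debye–Hückel structure matrix is
$$
S=\mathrm{Id}-\theta\,uu^T=\big(\mathrm{Id}+|k|^{-2}uu^T\big)^{-1},\qquad\theta=\frac1{1+|k|^2}.
$$
Finally, let $\chi_0$ be smooth, radial and nonincreasing, equal to 1 for $|k|\leq1$ and to 0 for $|k|\geq2$. For $\Lambda\geq2$, set $\chi(k)=\chi_0(k/\Lambda)-\chi_0(\Lambda k)$. We denote the corresponding Fourier multiplier by $\chi*$.

**Lemma 2.** *The following estimates hold at every point.*

*(i) $\|U\|_4+\|\lambda-1\|_4\prec\varepsilon^{1/2}$ and $\|\lambda-1+z_sU\|_2\prec\varepsilon$. For Debye kernels, $\|\sum_jg(\xi_j)-\int g\,dm\|_4\prec\varepsilon^{1/2}$.*

*(ii) $\|U-\chi*U\|_2^2\leq C\Lambda^{-1/3}\varepsilon+o(\varepsilon)$, with $C$ independent of $\Lambda$.*

*(iii) $\mathbb E|\varepsilon\nabla U|\prec\varepsilon^{7/6}$.*

*(iv) $\mathbb E[Y_\alpha Y_\beta]=\varepsilon\int\alpha^TS\beta\,\frac{dk}{(2\pi)^3}+o(\varepsilon)$.*

*(v) $\|\widetilde Y_\alpha-Y_{S^{-1}\alpha}\|_2^2\prec\varepsilon^{3/2}$.*

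*Proof.* We use the compensated sums known as innovations in spatial statistics [1]:
$$
\delta(H)=\sum_jH(\xi_j,\omega-\xi_j)-\int H\lambda\,dm .
$$
With $\mathsf D_\xi F=F(\omega+\xi)-F(\omega)$, identity (2) gives
$$
\mathbb E[\delta(H)F]=\int\mathbb E[\lambda H\,\mathsf D_\xi F]\,dm. \tag{15}
$$
Note that $|\mathsf D_\xi\lambda(\xi')|\leq C\lambda(\xi')\,\varepsilon/(\varepsilon+|x-x'|)$. For a Debye kernel, (14) therefore gives $\|\mathsf D_\xi\delta(g)\|_p\leq C_p(|g(\xi)|+\varepsilon)$. Taking $F=\delta(g)^3$ in (15), we get $\|\delta(g)\|_4^4\leq C\varepsilon\|\delta(g)\|_4^2+C\varepsilon^2$. Hence
$$
\|\delta(g)\|_4\leq C\varepsilon^{1/2}. \tag{16}
$$
Taking $F=\delta(g)$, we find for every bounded $g$ that
$$
\mathbb E\,\delta(g)^2\leq C\varepsilon^{-1}\Big(\|g\|_{L^2(dx)}^2+\|g\|_{L^1(dx)}^{4/3}\|g\|_{L^2(dx)}^{2/3}\Big). \tag{17}
$$
Here we used $\int|g(x')|\,|x-x'|^{-1}dx'\leq C\|g\|_{L^1}^{1/3}\|g\|_{L^2}^{2/3}$.

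*(i)* Let $\mathcal G$ be the periodic Green function of $1-\Delta$. Then $y=4\pi\varepsilon\,\gamma_\varepsilon*\mathcal G$ is a Debye kernel, and the Poisson equation gives
$$
U-\mathcal G*U=\sum_jz_j\,y(\cdot-q_j)-4\pi\varepsilon\bar\rho. \tag{18}
$$
Let $h(U)=-4\pi\sum_s\zeta_sz_se^{-z_sU}$. By (1), $h(0)=0$, $h'(0)=1$ and $h'\geq c$. Let $\tilde h(x)=-4\pi\sum_s\zeta_sz_s\lambda(x,s)$ and $\nu_0(x)=\delta(z\,y(x-\cdot))$. Then (18) reads $U=\nu+\mathcal G*(U-h(U))$, where
$$
\nu=\nu_0+(\mathcal G-\gamma_\varepsilon*\mathcal G)*\tilde h+\mathcal G*(h(U)-\tilde h)-4\pi\varepsilon\bar\rho .
$$
The last three terms are tame, with first moments $\prec\varepsilon^2$. For the first, $\|\mathcal G-\gamma_\varepsilon*\mathcal G\|_{L^1}\leq C\varepsilon^2$, by the mean value property. For the second, $h(U)=\tilde h$ unless an ion lies within $C\varepsilon$, which has probability $O(\varepsilon^2)$. For the third, use (11). By (T1) and (16), $\|\nu-\nu_0\|_2\prec\varepsilon$ and $\|\nu\|_4\prec\varepsilon^{1/2}$.

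The field $Z=U-\nu$ solves $\Delta Z=h(U)-\nu$, so $\mathbb E[Z^3(h(U)-\nu)]\leq0$. Where $|Z|\geq C_1|\nu|$, with $C_1$ large, the integrand is at least $cZ^4$. Elsewhere, its absolute value is at most $C\nu^4e^{\bar z|U|}$. Thus $\mathbb EZ^4\prec\varepsilon^2$ and $\|U\|_4\prec\varepsilon^{1/2}$.

Taylor's formula and (T1) now give the bounds on $\lambda$. They also give $\|U-h(U)\|_2\prec\varepsilon$, whence
$$
\|U-\nu_0\|_2\prec\varepsilon. \tag{19}
$$
The last claim of (i) follows from $\sum_j g(\xi_j)-\int g\,dm=\delta(g)+\int g(\lambda-1)\,dm$.

*(ii)* By (19), we may replace $U$ by $\nu_0$. Uniformly in $\Lambda$, we have $\|y-\chi*y\|_{L^1}\leq C\varepsilon$. For large $L$, Parseval's identity gives $\|y-\chi*y\|_{L^2}^2\leq C\varepsilon^2/\Lambda$. Apply (17).

*(iii)* Differentiate (18). Since $\nabla\mathcal G$ is integrable, $\|\varepsilon\nabla\mathcal G*U\|_2\prec\varepsilon^{3/2}$. Next, $|\varepsilon\nabla y|\leq C\varepsilon^2(\varepsilon+|x|)^{-2}(1+|x|)^{-4}$. The ions within distance $\varepsilon^{1/3}$ therefore contribute $O(\varepsilon^{4/3})$ in $L^1$. The rest of the kernel is $\varepsilon^{2/3}$ times a Debye kernel, and its charge-weighted $m$-integral vanishes by (1). By (i), its contribution is $\prec\varepsilon^{7/6}$.

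*(iv)* Work at the origin, with $g=g^\alpha$. A Fourier computation, using $\hat\gamma(\varepsilon k)=1+O(\varepsilon^2)$, gives
$$
Y_\alpha+\int g\,zU\,dm=Y_{S^{-1}\alpha}+\varepsilon^2\times\text{tame}. \tag{20}
$$
By (2), (i) and $\int g\,dm=0$,
$$
\mathbb E[Y_\alpha Y_\beta]=\int g\,\mathbb E\big[\lambda(Y_\beta+g^\beta)\big]dm=\int gg^\beta dm-\mathbb E\Big[Y_\beta\int g\,zU\,dm\Big]+o(\varepsilon).
$$
Hence $\mathbb E[Y_{S^{-1}\alpha}Y_\beta]=\varepsilon\int\alpha^T\beta\,\frac{dk}{(2\pi)^3}+o(\varepsilon)$. Replace $\alpha$ by $S\alpha$.

*(v)* With $H=g\,(e^{zU}-1)$, we have $\widetilde Y_\alpha-Y_\alpha=\delta(H)+\int H\lambda\,dm$. By (i), the last integral differs from $\int g\,zU\,dm$ by a term of $L^2$ norm $\prec\varepsilon$. In view of (20), it remains to bound $\delta(H)$. We have
$$
|\mathsf D_\xi H(\xi')|+|\mathsf D_\xi(H\lambda)(\xi')|\leq Ce^{2\bar z|U(x')|}\,\frac{\varepsilon\,|g(\xi')|}{\varepsilon+|x-x'|}.
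$$
Since $|g|\leq C\varepsilon$, (14) and (T2) show that $\|\mathsf D_\xi\delta(H)\|_2\leq C\varepsilon$. Also $\|\lambda(e^{zU}-1)\|_2\prec\varepsilon^{1/2}$. Thus (15) gives $\mathbb E\,\delta(H)^2\prec\varepsilon^{3/2}$. ∎

### 5.3. Proof of Theorem 1

We follow the hypercircle principle of Prager and Synge [18]. We construct a function $\varphi$ such that $\mathcal F+\partial\varphi$ is close to a current that is almost orthogonal to gradients.

**The pair equation.** Let $D=\mathrm{diag}(D_s)$, $b_s=D_sf_su_s$ and $K=D^{-1/2}(\mathrm{Id}-\Omega)D^{-1/2}$. From (7),
$$
(Kp)_s=\sum_r\frac{p_su_r-u_sp_r}{D_s+D_r}\,u_r,\qquad p^TKp=\frac12\sum_{s,r}\frac{(p_su_r-u_sp_r)^2}{D_s+D_r}.
$$
Thus $\Omega\leq\mathrm{Id}$. Moreover $\Omega>0$, because $d_s>0$ and the Cauchy matrix $(1/(D_s+D_r))$ is positive semidefinite. Define
$$
p=(\mathrm{Id}-\theta DK)^{-1}b,\qquad X_{sr}=\frac{p_su_r-u_sp_r}{D_s+D_r}.
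$$
The matrix $X$ is antisymmetric, with $Xu=Kp$ and $DX+XD=pu^T-up^T$. It therefore solves the pair equation of Onsager and Fuoss:
$$
DXS+SXD=bu^T-ub^T. \tag{21}
$$
Multiplying by $X^T$ and taking the trace gives $\mathrm{Tr}(DXSX^T)=b^TKp$. For $0\leq\varsigma<1$,
$$
\int\frac{\theta^2\varsigma}{1-\theta\varsigma}\,\frac{dk}{(2\pi)^3}=\frac{1-\sqrt{1-\varsigma}}{4\pi}.
$$
Diagonalizing $\mathrm{Id}-\Omega$, we obtain
$$
\frac13\int\theta^2\,\mathrm{Tr}(DXSX^T)\frac{dk}{(2\pi)^3}=\frac13\,\bar a^T(\mathrm{Id}-\Omega^{1/2})\bar a,\qquad\bar a_s=\sqrt{\zeta_sD_s}\,z_sf_s. \tag{22}
$$

**The trial function.** Let $g_{sr}$ be the periodic kernel with Fourier transform
$$
-i\varepsilon(\zeta_s\zeta_r)^{-1/2}\chi\theta\,\frac{k\cdot\mathbf n}{|k|^2}X_{sr}.
$$
It is real, and $g_{sr}(x)=g_{rs}(-x)$. Set $\varphi=\sum_{i<j}g_{s_is_j}(q_i-q_j)$.

For a matrix $B$ of $\mathbb R^3$-valued symbols, write $Y_s[B]=\zeta_s^{-1/2}Y_\alpha$, where $\alpha$ is row $s$ of $B$. Define $\widetilde Y_s[B]$ likewise. Fields attached to ion $i$ are evaluated at $(q_i;\omega-\xi_i)$, with $s=s_i$. Then
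$$
\nabla_i\varphi=Y_s[\Phi],\qquad\Phi=\chi\theta\,\frac{(k\cdot\mathbf n)\,k}{|k|^2}\,X .
$$

**The trial current.** Define
$$
B=D\Phi S-\chi\theta\,\mathbf n\,bu^T,\qquad J_i=e^{z_sU}\big(D_sf_s\mathbf n+\widetilde Y_s[B]\big). \tag{23}
$$
By (21), the matrix $k\cdot B=\chi\theta(k\cdot\mathbf n)(DXS-bu^T)$ is symmetric.

Let $J'$ be defined like $J$, with row $s$ of $B$ multiplied by $e^{\tau_s|k|^2}$. Then $J'-J=\varepsilon^2\times\text{tame}$. Set
$$
\mathcal J_i=\mathbf 1_{\rm adm}\,\frac{G\cdot J_i'}{D_iR_i}.
$$

**Lemma 3.** *For every symbol $B$ such that $k\cdot B$ is a symmetric matrix, $\|\mathsf P\mathcal J\|=o(1)$.*

We prove this lemma in Section 5.4.

We have $BS^{-1}=D\Phi-\chi|k|^{-2}\mathbf n\,bu^T$ and
$$
Y_s\big[\chi|k|^{-2}bu^T\big]=D_sf_sz_s\,\chi*U+\varepsilon^2\times\text{tame}.
$$
Expanding $e^{z_sU}$ in (23), and using Lemma 2(i) and (v), we obtain
$$
J_i-D_s(f_s\mathbf n+\nabla_i\varphi)=D_sf_sz_s\,(U-\chi*U)\,\mathbf n+\mathcal R, \tag{24}
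$$
where $\mathcal R$ is tame and $\mathbb E|\mathcal R|^2\prec\varepsilon^{3/2}$.

**The Metropolis factor.** On admissible moves, (3) gives
$$
|\log R_i|\leq C\int\big(|G|\,|\varepsilon\nabla U|+|\varepsilon\nabla U|^2\big)\big(q_i+t\sqrt{2\tau_i}\,G\big)\,\varpi(dt),
$$
where $\varpi$ is the Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$. By (5), $R_i$ and $\mathbf 1_{\rm adm}/R_i$ are tame, whatever the value of $\Delta t$. A move is inadmissible with probability $O(\varepsilon^2)$. Lemma 2(iii) and (T1) therefore give, for every tame $T$,
$$
\mathbb E\big[|R_i-1|\,|T|\big]\prec\varepsilon^{7/6}. \tag{25}
$$

**Conclusion.** For a translation-covariant family, (2) gives
$$
\|Z\|^2=\varepsilon^{-1}\sum_s\zeta_sD_s\,\mathbb E[\lambda RZ^2].
$$
By (25), replacing $R$ and $\mathbf 1_{\rm adm}$ by 1 in the three norms below costs $o(1)$. Moreover, $\partial_i\varphi=G\cdot\nabla_i\varphi+\varepsilon\times\text{tame}$. Lemma 2 and (24) then yield
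$$
\|\mathcal F\|^2=\sum_sc_sD_sf_s^2+o(1),\qquad\|\mathcal F+\partial\varphi-\mathcal J\|^2\leq C\Lambda^{-1/3}+o(1),
$$
$$
\|\partial\varphi\|^2=\frac13\int\chi^2\theta^2\,\mathrm{Tr}(DXSX^T)\frac{dk}{(2\pi)^3}+o(1),
$$
with $C$ independent of $\Lambda$. The factor $1/3$ is the angular average of $(k\cdot\mathbf n)^2/|k|^2$. Since $\mathsf P\partial\varphi=\partial\varphi$, Lemma 3 gives
$$
\|\mathsf P\mathcal F+\partial\varphi\|\leq\|\mathcal F+\partial\varphi-\mathcal J\|+\|\mathsf P\mathcal J\|\leq C\Lambda^{-1/6}+o(1).
$$
Let $L\to\infty$, then $\varepsilon\to0$, then $\Lambda\to\infty$. We find that $\|\mathsf P\mathcal F\|^2$ converges to (22). Inserting this in (4) and returning to the original units proves (8). ∎

### 5.4. Proof of Lemma 3

Without hard cores, $\mathcal J$ would be exactly orthogonal to gradients. We handle the cores by extending test functions across them, as in the homogenization of perforated domains [12].

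**Step 1: reduction to one or two ions.** The exponential factors in (23) cancel the Boltzmann weights in (2). Hence
$$
L^3\langle\mathcal J,\partial\psi\rangle=\varepsilon^{-1}\sum_s\zeta_s\,\mathbb E I_s+\frac{\varepsilon^{-2}}2\sum_{s,r}\zeta_s\zeta_r\,\mathbb E I_{sr}.
$$
Each $I$ involves $n=1$ or $n=2$ ions inserted at $\mathbf x=(x_1,\dots,x_n)$ in a frozen configuration $\omega$:
$$
I=\sum_{i\leq n}\int\mathbb E_G\big[\mathbf 1_{\rm adm}\,G\cdot(e^{-\tau_i\Delta_i}A_i)\ \partial_i\psi(\omega+\mathbf x)\big]\,d\mathbf x .
$$
For $n=1$, $A_1=D_sf_s\mathbf n$. For $n=2$, $A_1=A_{sr}(x_1-x_2)$ and $A_2=A_{rs}(x_2-x_1)$, where $A_{sr}$ has Fourier transform $\varepsilon(\zeta_s\zeta_r)^{-1/2}B_{sr}$. The fields $e^{-\tau_i\Delta_i}A_i$ are bounded by $C\varrho$, with $\varrho=1$ for $n=1$ and $\varrho=\varepsilon(1+|x_1-x_2|)^{-4}$ for $n=2$.

Since $k\cdot B$ is symmetric and odd in $k$, we have $\sum_i\mathrm{div}_iA_i=0$. For any function $\tilde\psi$ defined at all $\mathbf x$, Gaussian integration by parts gives $\mathbb E_G[G\,\partial_i\tilde\psi]=\nabla_ie^{\tau_i\Delta_i}\tilde\psi$. Consequently,
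$$
\sum_{i\leq n}\int\mathbb E_G\big[G\cdot(e^{-\tau_i\Delta_i}A_i)\ \partial_i\tilde\psi\big]\,d\mathbf x=0. \tag{26}
$$

**Step 2: geometry of the obstacles.** Tile the torus by cubes of side between $10\varepsilon\bar\sigma$ and $20\varepsilon\bar\sigma$. In Steps 2 and 3, we take this side as the unit of length, so that jumps are of order one. Let $d$ be the sup-norm distance in this unit.

A cube is *blocked* if it lies within distance 3 of an ion of $\omega$. Blocked cubes form clusters, two cubes being neighbors if they touch. The 4-neighborhood of $l$ blocked cubes has at most $Cl$ cubes and contains at least $l/C$ ions. There are at most $e^{Cl}$ connected sets of $l$ cubes through a given cube. By (6) with $t$ large, a given cube lies in a cluster of size at least $l$ with probability at most $e^{-2l}$.

We first assume that all clusters have diameter less than a tenth of the box. The probability of the opposite event vanishes as $L\to\infty$.

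The *hull* of a cluster is its union with the bounded face-connected components of its complement. Its *outer boundary* consists of the cubes outside the hull that touch it. The outer boundary of a finite cluster is face-connected; this is Kesten's lemma, see [20].

A cluster together with the cubes touching it is face-connected and meets no other cluster. Hence hulls are nested or disjoint. Call a cube *open* if it lies in no hull. The outer boundary of a maximal hull then consists of open cubes.

Let $\rho_\square$ be the largest diameter of a hull touching the cube $\square$. Then
$$
\mathbb P(\rho_\square\geq l)\leq Ce^{-l},\qquad\mathbb P(\square\text{ is not open})\leq C\inf_{l\geq1}\big(l^3\varepsilon^2+e^{-l}\big)\prec\varepsilon^2. \tag{27}
$$
Set $\square'=\square$ if $\square$ is open. Otherwise, let $\square'$ be a cube of the outer boundary of the maximal hull containing $\square$.

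**Step 3: the extension.** A *cell* is a product $\mathsf c=\square_1\times\dots\times\square_n$. It is *good* if its cubes are open and, when $n=2$, at distance at least 2 from each other. Otherwise it is *bad*. If $\mathsf c$ is good, the concentric doubled cell $2\mathsf c$ is admissible.

Write $|\partial\psi|=\sum_i\mathbb E_G[\mathbf 1_{\rm adm}|\partial_i\psi|]$. Let $\mathcal K$ be an admissible product of convex sets of fixed shape, and $\psi_{\mathcal K}$ the average of $\psi$ on it. Then
$$
\int_{\mathcal K}|\psi-\psi_{\mathcal K}|\leq C\int_{\mathcal K}|\partial\psi|. \tag{28}
$$
For $\Delta t=0$, this is the Poincaré inequality. For $\Delta t>0$, it holds because the Gaussian density is bounded below on bounded sets.

For any cell, let $m_{\mathsf c}$ be the average of $\psi$ over the following set: $x_1$ lies in the ball of radius $1/10$ around the center of $\square_1'$, and $x_2$, if present, lies in the ball of the same radius around the lowest corner of $\square_2'$. A segment joining the centers of face-adjacent cubes stays at distance at least $1/\sqrt2$ from every corner. Likewise, an edge stays at this distance from every center. The two balls can thus be moved along lattice paths, one after the other, without any overlap between the two inserted ions.

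Suppose that two cubes touch. Either both are open, or their representatives lie on the outer boundary of the same maximal hull. In both cases, the representatives are joined by a self-avoiding face-connected path free of overlaps with $\omega$; in the first case this uses the margin in the definition of blocked cubes. Set
$$
\rho_{\mathsf c}=\max_i\rho_{\square_i},\qquad \mathrm{osc}_{\mathsf c}=\int_{d(\mathbf x,\mathsf c)\leq\rho_{\mathsf c}+5}|\partial\psi| .
$$
Applying (28) along these paths gives $|m_{\mathsf c}-m_{\tilde{\mathsf c}}|\leq C\,\mathrm{osc}_{\mathsf c}$ whenever $\mathsf c$ and $\tilde{\mathsf c}$ touch.

Let $(\pi_{\mathsf c})$ be a smooth partition of unity with bounded gradients, subordinate to the sets $2\mathsf c$. Define
$$
\tilde\psi=\sum_{\mathsf c\ \rm good}\pi_{\mathsf c}\,\psi+\sum_{\mathsf c\ \rm bad}\pi_{\mathsf c}\,m_{\mathsf c}.
$$
The preceding bounds give $\int_{\mathsf c}|\tilde\psi-m_{\mathsf c}|\leq C\,\mathrm{osc}_{\mathsf c}$. When $\Delta t=0$, they also give $\int_{\mathsf c}|\nabla\tilde\psi|\leq C\,\mathrm{osc}_{\mathsf c}$. When $\Delta t>0$, jumps between two cells at distance $l$ have Gaussian weight at most $Ce^{-cl^2}$. The integral of the corresponding increments of $\tilde\psi$ is at most $C$ times the sum of $\mathrm{osc}$ along a shortest chain joining these cells.

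Subtract (26) from $I$. The only moves left are those starting or ending in a cell that touches a bad cell. Since $\varrho(\mathbf x')\leq C(1+d(\mathbf x,\mathbf x'))^4\varrho(\mathbf x)$, we obtain
$$
|I|\leq\sum_{i\leq n}\int\varrho\ \mathbb E_G\big[\Xi\,\mathbf 1_{\rm adm}|\partial_i\psi|\big]\,d\mathbf x, \tag{29}
$$
where
$$
\Xi=C\sum_{\mathsf c\ \rm bad}\Big(|G|\,\mathbf 1_{d(\mathbf x,\mathsf c)\leq C(1+|G|)}+(1+d(\mathbf x,\mathsf c))^4\sum_{\tilde{\mathsf c}}e^{-d(\mathsf c,\tilde{\mathsf c})}\,\mathbf 1_{d(\mathbf x,\tilde{\mathsf c})\leq\rho_{\tilde{\mathsf c}}+5}\Big).
$$
On the event excluded in Step 2, (29) holds trivially with $\Xi=C|G|$. Both sides of (29) scale in the same way, so it also holds in Debye units.

**Step 4: summation.** By (27) and the inequalities of Minkowski and Hölder, for every $p\geq1$ and $b<2/p$,
$$
\|\Xi\|_p\leq C\varepsilon^b+C\,\mathbf 1_{n=2}\,\big(1+|x_1-x_2|/\varepsilon\big)^{-7}.
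$$
The last term comes from the cells that are bad because their two cubes are close. Using (2) backwards in (29) gives
$$
|\langle\mathcal J,\partial\psi\rangle|\leq L^{-3}\,\mathbb E\sum_iT_i\,\mathbf 1_{\rm adm}|\partial_i\psi|,\qquad T=e^{zU}\Big(\Xi^{(1)}+\sum_je^{z_jU_j}\varrho\,\Xi^{(2)}\Big).
$$
Here $\Xi^{(n)}$ is the weight for $n$ inserted ions, and $\Xi^{(2)}$ is evaluated with $\xi_j$ as the second inserted ion. By (T1), (T2) and (2), $T$ is tame and $\mathbb ET\prec\varepsilon^2$. The Cauchy–Schwarz inequality and (T1) give
$$
\|\mathsf P\mathcal J\|^2\leq C\varepsilon^{-1}\sum_s\mathbb E\big[\lambda T^2\,\mathbf 1_{\rm adm}/R\big]\prec\varepsilon .
$$
∎

### 5.5. Proof of Theorem 2

Take $\Delta t=0$ and $f=z$. Formula (4) holds with $\mathcal F_i=z_i\mathbf n$ and the norm $\|Z\|_M^2=L^{-3}\mathbb E[Z\cdot MZ]$. We keep the same $\varphi$. In Debye units, $\hat O=\varepsilon\hat\gamma'(\varepsilon k)P^\perp/(\eta|k|^2)$.

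**The solvent velocity.** The field $W=\sum_jz_jO(\cdot-q_j)\mathbf n$ can be written as
$$
W=(4\pi\eta)^{-1}P^\perp\big[(U+U')\,\mathbf n\big].
$$
By Newton's theorem, the term $U'$, which accounts for $\gamma'-\gamma$, is a sum over ions of a bounded kernel of range $O(\varepsilon)$. It is therefore tame, with $\mathbb E|U'|\leq C\varepsilon^2$. The operator $P^\perp$ is bounded on $L^p$ of the torus for $1<p<\infty$, uniformly in $L$. Hence $W$ is tame, $\|W\|_4\prec\varepsilon^{1/2}$, and $W$ satisfies the bound of Lemma 2(ii).

By (2), (1) and Lemma 2(i),
$$
\|\mathcal F\|_M^2-\sum_sc_sD_sz_s^2=\varepsilon^{-1}\sum_s\zeta_sz_s\,\mathbb E[\lambda\,W\cdot\mathbf n]=-\frac{\mathbb E[U\,W\cdot\mathbf n]}{4\pi\varepsilon}+o(1).
$$
Up to a negligible term, $\chi*U=Y_\alpha$ with $\alpha=\sqrt{4\pi}\,\chi u/|k|^2$. Lemma 2(ii) and (iv), with $\Lambda\to\infty$, give
$$
\varepsilon^{-1}\mathbb E[U\,W\cdot\mathbf n]=\frac1\eta\int\frac{\mathbf n\cdot P^\perp\mathbf n}{|k|^2(1+|k|^2)}\frac{dk}{(2\pi)^3}+o(1)=\frac1{6\pi\eta}+o(1).
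$$
Since $\sum_s\zeta_sz_s^2=1/(4\pi)$, this is the electrophoretic term.

**The relaxation term.** Add to row $s$ of $B$ the symbol $\eta^{-1}\sqrt{\zeta_s/(4\pi)}\,\chi\theta\,(P^\perp\mathbf n)\,u^T$. This leaves $k\cdot B$ unchanged, so Lemma 3 still applies. By Lemma 2(v), it adds $\chi*W$ to $J_i$, up to a remainder like $\mathcal R$ in (24). Let $O^{\rm off}$ be the off-diagonal part of $M$. Since $M\geq c\,\mathrm{Id}$,
$$
\|\mathsf P\mathcal F+\nabla\varphi\|_M\leq\|M(\mathcal F+\nabla\varphi)-J\|_{M^{-1}}+o(1)\leq C\Lambda^{-1/6}+\|O^{\rm off}\nabla\varphi\|_{M^{-1}}+o(1).
$$
It suffices to show that $\|O^{\rm off}\nabla\varphi\|_{M^{-1}}=o(1)$ for fixed $\Lambda$. By the Cauchy–Schwarz inequality, $\|\nabla\varphi\|_M$ then has the same limit as in Section 5.3, and the proof ends as it did there.

Split $O=O_<+O_>$, where $O_<$ carries the multiplier $\chi_0(k/\Lambda')$ and $\Lambda'$ is large.

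*Short distances.* The function $|O_>|$ is a Debye kernel, and $\bar w=\int|O_>|\,dm\leq C\Lambda'^{-2}$ with $C$ independent of $\Lambda'$. Let $w_i=\sum_{j\neq i}|O_>(q_i-q_j)|$. The inequalities of Cauchy–Schwarz and Young give
$$
\sum_i\Big|\sum_{j\neq i}O_>(q_i-q_j)\nabla_j\varphi\Big|^2\leq\sum_jw_j\big(\bar w\,|\nabla_j\varphi|^2+|w_j-\bar w|^3+|\nabla_j\varphi|^3\big).
$$
By (2) and Lemma 2(i) and (iv), the expectation per unit volume is at most $C_\Lambda\bar w^2+o(1)$.

*Long distances.* Since $|O_<(0)|\leq C\varepsilon$, we may include the diagonal terms. As $0\leq\mathbf O_<\leq M$,
$$
\|\mathbf O_<\nabla\varphi\|_{M^{-1}}^2\leq L^{-3}\,\mathbb E\int\mathbf f\cdot(O_<*\mathbf f),\qquad\mathbf f=\sum_{s,r}\rho_s\,(\nabla g_{sr}*\rho_r),
$$
where $\rho_s=\sum_{s_j=s}\delta_{q_j}$. Replacing each $\rho_s$ by $\tilde\rho_s=\rho_s-\varepsilon^{-1}\zeta_s$ changes $\mathbf f$ by a gradient, which $O_<$ annihilates. We may also convolve $\mathbf f$ with the kernel $\check\chi$ of $\chi_0(k/2\Lambda')$. Since $\nabla g_{rs}(-x)=-\nabla g_{sr}(x)$, the resulting field is
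$$
\frac12\sum_{s,r}\iint\big[\check\chi(\cdot-x)-\check\chi(\cdot-x')\big]\nabla g_{sr}(x-x')\,\tilde\rho_s(dx)\,\tilde\rho_r(dx').
$$
Write the bracket as an integral along the segment $[x',x]$. The field becomes $\mathrm{div}\,\mathsf T$, with
$$
\mathsf T=\varepsilon\sum_{s,r}\iint\mathsf k_{sr}(\cdot-x,\cdot-x')\,\tilde\rho_s(dx)\,\tilde\rho_r(dx'),
$$
for fixed Schwartz kernels $\mathsf k_{sr}$, the measures being extended periodically. Expand $\mathsf k_{sr}$ in products of Hermite functions. The coefficients decay faster than any power, while the Debye-kernel constants of the factors grow polynomially. Lemma 2(i) applied to each factor gives $\|\mathsf T\|_2\prec1$. Since $|\hat O_<|\leq C\varepsilon/|k|^2$, the long-distance contribution is at most $C\varepsilon\|\mathsf T\|_2^2=o(1)$.

Letting $\Lambda'\to\infty$ completes the proof. ∎

## References

[1] A. Baddeley, R. Turner, J. Møller and M. Hazelton, Residual analysis for spatial point processes, *J. R. Stat. Soc. B* 67 (2005).

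[2] D. Brydges and P. Federbush, Debye screening, *Commun. Math. Phys.* 73 (1980).

[3] D. Brydges and Ph. Martin, Coulomb systems at low density, arXiv:cond-mat/9904122.

[4] V. Démery and D. Dean, The conductivity of strong electrolytes from stochastic density functional theory, *J. Stat. Mech.* (2016).

[5] A. Donev, A. Garcia, J.-P. Péraud, A. Nonaka and J. Bell, Fluctuating hydrodynamics and Debye–Hückel–Onsager theory for electrolytes, arXiv:1808.07799.

[6] M. Duerinckx and L. Saint-Raymond, Lenard–Balescu correction to mean-field theory, arXiv:1911.10151.

[7] M. Fathi, A.-A. Homman and G. Stoltz, Error analysis of the transport properties of Metropolized schemes, arXiv:1402.6537.

[8] M. Fathi and G. Stoltz, Improving dynamical properties of Metropolized discretizations of overdamped Langevin dynamics, arXiv:1505.04905.

[9] J. Fröhlich and Y. M. Park, Correlation inequalities and the thermodynamic limit for classical and quantum continuous systems, *Commun. Math. Phys.* 59 (1978).

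[10] J. Imbrie, Debye screening for jellium and other Coulomb systems, *Commun. Math. Phys.* 87 (1983).

[11] M. Jardat, O. Bernard, P. Turq and G. Kneller, Transport coefficients of electrolyte solutions from Smart Brownian dynamics simulations, *J. Chem. Phys.* 110 (1999).

[12] V. Jikov, S. Kozlov and O. Oleinik, *Homogenization of Differential Operators and Integral Functionals*, Springer (1994).

[13] T. Kennedy, Debye–Hückel theory for charge symmetric Coulomb systems, *Commun. Math. Phys.* 92 (1983); Mean field theory for Coulomb systems, *J. Stat. Phys.* 37 (1984).

[14] X. X. Nguyen and H. Zessin, Integral and differential characterizations of the Gibbs process, *Math. Nachr.* 88 (1979).

[15] L. Onsager, Zur Theorie der Elektrolyte II, *Phys. Z.* 28 (1927); Theories and problems of liquid diffusion, *Ann. N. Y. Acad. Sci.* 46 (1945).

[16] L. Onsager and R. Fuoss, Irreversible processes in electrolytes, *J. Phys. Chem.* 36 (1932).

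[17] H. Osada, Positivity of the self-diffusion matrix of interacting Brownian particles with hard core, *Probab. Theory Relat. Fields* 112 (1998).

[18] W. Prager and J. Synge, Approximations in elasticity based on the concept of function space, *Quart. Appl. Math.* 5 (1947).

[19] P. Rossky, J. Doll and H. Friedman, Brownian dynamics as smart Monte Carlo simulation, *J. Chem. Phys.* 69 (1978).

[20] Á. Timár, Boundary-connectivity via graph theory, *Proc. Amer. Math. Soc.* 141 (2013).

[21] A. De Masi, P. Ferrari, S. Goldstein and W. Wick, An invariance principle for reversible Markov processes, *J. Stat. Phys.* 55 (1989).
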